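\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand\R{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\E{\mathbb{E}}
\newcommand\cA{\mathcal{A}}
\newcommand\M{\mathbf{M}}
\newcommand\Ptrain{\mathbb{P}_{\mathrm{train}}}
\newcommand\Etrain{\mathbb{E}_{\mathrm{train}}}

\title{Nonlinear anchor regression: the exact worst-case risk\\ in invertible structural equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anchor regression protects predictions against shifts stronger than those in the training data, provided that the structural equations are linear. We determine what replaces this guarantee when the equations are nonlinear and invertible and the noise distribution is arbitrary. We consider discrete anchors with overlapping training densities, bounded losses, and integer combinations of the observed shifts. The largest risk among models that fit the training distribution arbitrarily well then equals an infimum of modified training risks. The modification uses only the loss and the conditional probabilities of the anchor levels. For a scalar anchor with equally spaced levels, we obtain a closed form at the next level, and a necessary and sufficient condition for stable extrapolation to all higher levels. For a categorical anchor with three levels, the worst-case risk is not computable. Given a consistent classifier of the anchor with a known error bound, a penalized estimator nevertheless attains the minimax value over any VC class asymptotically.
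\end{abstract}

\section{Introduction}

Data collected in several environments show how a distribution can change. Rothenh\"ausler, Meinshausen, B\"uhlmann and Peters (2021) turned this observation into an identity. In a linear structural equation model with an exogenous anchor $A$, the worst-case mean squared error under shifts of strength $\gamma$ equals a penalized training risk. The identity allows hidden confounding, feedback, and direct effects of $A$ on the response. It does not require the causal parameters to be identified.

\subsection{Distributionally robust prediction without linearity}

In their outlook, Rothenh\"ausler et al.\ propose fitting a nonlinear predictor $g$ with the loss
\begin{equation}\label{eq:old}
\Etrain[(Y-g(X))^2]+(\gamma-1)\,\Etrain\big[(\Etrain[Y-g(X)\mid A])^2\big],
\end{equation}
and leave open what it protects against. Behind this lies a more basic question. If the mechanisms may be nonlinear, what do the training environments imply about the risk in an environment that has not been observed?

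The linear argument uses that the risk is quadratic in the shift, which fails for nonlinear mechanisms. Another property survives. Applying the same shift to several environments does not change the joint distribution of their likelihood ratios. We prove that this property accounts for everything that can be guaranteed.

\subsection{Our contribution}

We work with invertible structural equations, overlapping training densities and bounded losses; see Section~\ref{sec:model}. The worst case is taken over models that fit the training distribution arbitrarily well.

The main result, Theorem~\ref{thm:main}, is a nonlinear counterpart of the anchor regression identity. For a discrete anchor and any integer combination of the observed shifts, it expresses the worst-case risk as an infimum of modified training risks. No identifiability or genericity condition is needed. The bound is valid for all measurable invertible mechanisms and is approached by smooth ones. Proposition~\ref{prop:real} shows that discrete anchors give no guarantee for other shifts, and treats continuous anchors of dimension at most that of $X$.

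The identity has three consequences.
\begin{enumerate}
\item For a scalar anchor with levels $0,\dots,m$, the worst-case risk at level $m+1$ is an explicit average of conditional quantiles (Theorem~\ref{thm:scalar}). The distributions at all higher levels are stably determined if and only if the last observed likelihood ratio is a function of the earlier ones (Theorem~\ref{thm:flat}).
\item For a categorical anchor with three levels, no algorithm computes the worst-case risk from the training distribution (Theorem~\ref{thm:undec}). The infimum in Theorem~\ref{thm:main} therefore cannot in general be replaced by a computable formula.
\item Given a classifier of the anchor with a known error bound, an empirical version of the identity is a finite-sample upper bound, uniformly over a VC class of predictors. Its minimizer is asymptotically minimax in that class when the error bound tends to zero (Theorem~\ref{thm:est}).
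\end{enumerate}

\subsection{Related work}

Nonlinear versions of the anchor loss are used by B\"uhlmann (2020) and Londschien (2026). The latter notes that the robustness guarantee would need a separate analysis. Existing guarantees restrict the model. Sola et al.\ (2025) assume a linear structural model for $Y$ and a representation of $X$. Christiansen et al.\ (2022), Gnecco et al.\ (2023) and Holovchak et al.\ (2026) study additive outcome equations. Christiansen et al.\ also prove impossibility results for nonlinear effects of the anchor.

For invertible shift models, sufficient conditions for point identification are known. They use anchors that vary over an open set (Matzkin, 2008; Berry and Haile, 2018; Saengkyongam et al., 2024) or Gaussian noise (von K\"ugelgen et al., 2025). Our identity holds whether or not the model is identified. The worst case over all models compatible with the data was studied for linear models by Kostin et al.\ (2024), whose viewpoint we adopt.

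Several of our tools come from elsewhere. Describing an experiment by integrals of homogeneous functions of its densities is classical (Blackwell, 1953; Le Cam, 1986). The corresponding notion of stationarity is that of Molchanov et al.\ (2014). Our duality is of the kind used in ergodic optimization (Jenkinson, 2019), and Lemma~\ref{lem:match} is a variant of the approximation of couplings by diffeomorphisms (Brenier and Gangbo, 2003). The term ``flat'' is borrowed from the moment problem (Curto and Fialkow, 1996). Botvinick-Greenhouse and Yang (2026) recover a map from successive densities when their ratios form a delay embedding. That is a sufficient condition for flatness, and Proposition~\ref{prop:ex}(c) uses the dimension count of Sauer et al.\ (1991). Undecidability for periodic graphs and for translation-invariant marginals appears in Burr (1984) and Wang and Navascu\'es (2018).

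\section{Population nonlinear anchor regression}

\subsection{A nonlinear structural causal model}\label{sec:model}

Let $Z=(X,Y)\in\R^D$, where $X\in\R^d$ and $D=d+1\ge2$. A \emph{model} is an equation
\begin{equation}\label{eq:sem}
Z=\mathbf{B}(Z)+\varepsilon+\M A .
\end{equation}
Here $A\in\R^q$ is independent of $\varepsilon$, $\M\in\R^{D\times q}$, and $\mathrm{Id}-\mathbf{B}$ is a Borel bijection of $\R^D$ with inverse $F$. We write $Q_a$ for the law of $F(\varepsilon+\M a)$, the distribution under the intervention $A=a$. The model is \emph{smooth} if $F$ is a $C^\infty$ diffeomorphism and $\varepsilon$ has a positive $C^\infty$ density.

The law of $\varepsilon$ is arbitrary. Dependence among its components represents additive hidden confounding. Cycles and direct effects of $A$ on $Y$ are allowed. The linear anchor model with hidden variables is a special case, since its observed variables have the form $\tilde\varepsilon+\tilde\M A$.

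In the training data, $A$ takes the values $b\in\cA$ with probabilities $\pi_b>0$, and $P_b$ is the law of $Z$ given $A=b$. Let $\|\cdot\|$ be the total variation norm, that is, the $L_1$-norm of a density. A model is a \emph{$\delta$-fit} if $\|Q_b-P_b\|\le\delta$ for all $b\in\cA$. We assume:
\begin{enumerate}
\item[(A1)] $\cA\subset\ZZ^q$ is finite and contains $0$ and the unit vectors $e_1,\dots,e_q$.
\item[(A2)] The $P_b$ have Lebesgue densities and are mutually absolutely continuous.
\item[(A3)] A $\delta$-fit exists for every $\delta>0$.
\end{enumerate}
Assumption (A1) covers dummy-encoded categories, equally spaced doses and factorial designs. Assumption (A3) holds if the data follow \eqref{eq:sem}.

For a Borel loss $\ell:\R^D\to[0,1]$, the \emph{worst-case risk} at $a\in\R^q$ is
\begin{equation}\label{eq:R}
R_a(\ell):=\lim_{\delta\downarrow0}\ \sup\Big\{\int\ell\,dQ_a:\ \text{the model is a $\delta$-fit}\Big\}.
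\end{equation}
This may exceed the supremum over exact fits. We use it because no finite sample can exclude models that fit arbitrarily well; see Theorem~\ref{thm:est}(b).

\subsection{A conservation law}

Call $\varphi$ \emph{homogeneous} if $\varphi(cr)=c\varphi(r)$ for all $c\ge0$. The integral of a homogeneous function of finitely many densities does not depend on the dominating measure, which we omit from the notation.

\begin{lemma}\label{lem:cons}
In any model, let $p_k$ denote the density of $Q_k$. Let $W\subset\R^q$ be finite and let $\varphi$ be homogeneous, and either continuous or nonnegative and Borel. Then $\int\varphi((p_{k+h})_{k\in W})$ does not depend on $h\in\R^q$.
\end{lemma}

Indeed, the Borel bijection $z\mapsto F(F^{-1}(z)+\M h)$ maps $Q_k$ to $Q_{k+h}$ for all $k$ at once.

To see how the lemma bounds an unseen risk, let $\cA=\{0,1\}$. For $c\ge0$ we have $\ell p_2\le c\,\ell p_1+(p_2-cp_1)_+$. The last term has the same integral as $(p_1-cp_0)_+$. Hence
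\[
\int\ell\,dQ_2\le\int\big[c\,\ell p_1+(p_1-cp_0)_+\big],
\]
and the right-hand side involves only the training environments. We now describe all bounds of this type.

\subsection{The exact risk under perturbations}

Let $\Ptrain=\sum_b\pi_bP_b$ and
\[
w_b(z):=\frac{dP_b}{d\Ptrain}(z)=\frac{\mathbb{P}(A=b\mid Z=z)}{\pi_b},\qquad b\in\cA .
\]
With $\langle r\rangle:=\sum_{b\in\cA}\pi_br_b$, the vector $w$ takes values in $\Delta:=\{r\in\R_+^{\cA}:\langle r\rangle=1\}$.

A \emph{box} is a product $\Lambda\subset\ZZ^q$ of finite integer intervals. Put $\Lambda_i=\{k\in\Lambda:k+e_i\in\Lambda\}$. For a function $\varphi$ on $\R_+^{\Lambda_i}$ and $r\in\R_+^\Lambda$, put
\[
\nabla_i\varphi(r):=\varphi((r_{k+e_i})_{k\in\Lambda_i})-\varphi((r_k)_{k\in\Lambda_i}).
\]

Let $L:[0,1]\times\R_+^\cA\to\R$ be homogeneous in its second argument and Lipschitz on $[0,1]\times\Delta$. We call $L$ an \emph{anchor loss} for $a\in\ZZ^q$, and write $L\in\mathcal{L}_a$, if there are a box $\Lambda\supset\cA\cup\{a\}$ and continuous homogeneous functions $\varphi_1,\dots,\varphi_q$ such that
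\begin{equation}\label{eq:cert}
t\,r_a\le L(t,r_\cA)+\sum_{i=1}^q\nabla_i\varphi_i(r)\qquad\text{for all }t\in[0,1],\ r\in\R_+^\Lambda .
\end{equation}
This condition involves neither the data nor a structural model.

A \emph{likelihood field} on a box $\Lambda\supset\cA$ is a random pair $(Z,r)$ with $Z\sim\Ptrain$, $r\in(0,\infty)^\Lambda$ and $r_\cA=w(Z)$, such that
\begin{equation}\label{eq:stat}
\E\,\varphi((r_{k+e_i})_{k\in\Lambda_i})=\E\,\varphi((r_k)_{k\in\Lambda_i})
\end{equation}
for all $i$ and all nonnegative homogeneous Borel $\varphi$. It extends the observed likelihood ratios to unseen environments, subject only to the conservation law. In particular, $\E r_k=1$ for all $k\in\Lambda$.

\begin{theorem}[Exact worst-case risk]\label{thm:main}
Assume (A1)--(A3). For every $a\in\ZZ^q$ and every Borel loss $\ell:\R^D\to[0,1]$,
\begin{equation}\label{eq:main}
R_a(\ell)=\inf_{L\in\mathcal{L}_a}\Etrain\big[L(\ell(Z),w(Z))\big]=\inf_{\Lambda}\ \max_{(Z,r)}\ \E[\ell(Z)\,r_a].
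\end{equation}
Here $\Lambda$ ranges over boxes containing $\cA\cup\{a\}$ and $(Z,r)$ over likelihood fields on $\Lambda$. The value is unchanged if \eqref{eq:R} is restricted to smooth models with any one prescribed matrix $\M$ that is injective on $\ZZ^q$.
\end{theorem}

The worst-case risk thus depends on the data only through the joint law of the loss and the anchor probabilities. Neither the mechanisms nor a latent representation has to be recovered. Assuming smoothness does not lower the risk. Conversely, the upper bound uses only Lemma~\ref{lem:cons}. The value therefore stays the same if we allow the unit changes of the anchor to act by arbitrary commuting Borel bijections, for instance by rescaling the noise.

For a predictor $g$, let $\ell_g(x,y)\in[0,1]$ be the loss of predicting $y$ by $g(x)$. The anchor ellipsoid of the linear theory has the lattice points
\[
C^\gamma=\{a\in\ZZ^q:(a-\E A)^\intercal\mathrm{Cov}(A)^{-1}(a-\E A)\le\gamma\},
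\]
and we take $\gamma$ large enough for this set to be nonempty. By Theorem~\ref{thm:main}, the minimax predictors under these shifts are exactly the minimizers of
\begin{equation}\label{eq:obj}
R^\gamma(g):=\max_{a\in C^\gamma}\ \inf_{L\in\mathcal{L}_a}\Etrain[L(\ell_g(Z),w(Z))].
\end{equation}

\subsection{Non-integer shifts and continuous anchors}

The restriction to integer shifts is unavoidable for discrete anchors, and it disappears for continuous ones.

\begin{proposition}\label{prop:real}
Let $\ell:\R^D\to[0,1]$ be Borel.
\begin{enumerate}
\item[(a)] Under (A1)--(A3), if $a\notin\ZZ^q$, then $R_a(\ell)$ is at least the Lebesgue essential supremum of $\ell$.
\item[(b)] Let instead $\cA=[0,1]^q$ with $q\le d$. Assume (A2), (A3), and that $b\mapsto P_b$ is continuous in $\|\cdot\|$. Let $R^j_a$ be the worst-case risk based only on the levels $\cA\cap2^{-j}\ZZ^q$. Then $a\mapsto R_a(\ell)$ is continuous on $\R^q$, and $R_a(\ell)=\lim_jR_a^j(\ell)$ for every $a$ with dyadic coordinates.
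\end{enumerate}
\end{proposition}

In (b), Theorem~\ref{thm:main} gives $R_a^j$ for all large $j$ after rescaling the anchor.

\section{Explicit extrapolation and its limits}

\subsection{Interpretation via quantiles for scalar anchors}

Let $\cA=\{0,\dots,m\}$ with $m\ge1$. Define
\[
S^-=(w_k/w_{m-1})_{k=0}^{m-1},\qquad S^+=(w_k/w_m)_{k=1}^m,\qquad \rho=w_m/w_{m-1}.
\]
These are the likelihood ratios among the first $m$ levels, those among the last $m$ levels, and the last consecutive ratio. Let $\rho^*(\cdot\mid s)$ be the quantile function of $\rho$ given $S^-=s$ under $P_{m-1}$. Let $\ell^*(\cdot\mid s)$ be that of $\ell(Z)$ given $S^+=s$ under $P_m$.

\begin{theorem}\label{thm:scalar}
Let $\cA=\{0,\dots,m\}$ and assume (A2). Then (A3) holds if and only if the law of $S^-$ under $P_{m-1}$ equals the law of $S^+$ under $P_m$. In that case call this law $\sigma$, and let $\ell:\R^D\to[0,1]$ be Borel. For every integer $a>m$, the box $\Lambda=\{0,\dots,a\}$ attains the last infimum in \eqref{eq:main}. Moreover,
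\begin{equation}\label{eq:quant}
R_{m+1}(\ell)=\int\!\!\int_0^1\ell^*(\alpha\mid s)\,\rho^*(\alpha\mid s)\,d\alpha\,\sigma(ds).
\end{equation}
\end{theorem}

The next environment is a reweighting of the last one. The training data fix the conditional distribution of the weights. The worst model gives the largest weights to the largest losses.

\begin{example}\label{ex:iv}
Example~2 of Rothenh\"ausler et al.\ has $A\in\{-1,1\}$, $X=A+H+\varepsilon_X$ and $Y=X+2H+\varepsilon_Y$, with independent standard normal $H,\varepsilon_X,\varepsilon_Y$. For the causal predictor $g(x)=x$, the loss \eqref{eq:old} equals $5$ for every $\gamma$.

The squared Mahalanobis distance between the two environments is $\mu^2=10/3$. In the first environment, $\rho$ has the law of $\exp(\mu N-\mu^2/2)$ with $N$ standard normal. Apply \eqref{eq:quant} to the squared error truncated at $T$. As $T\to\infty$, the worst-case risk at the next level, $A=3$, increases to at least $5\,\E(N+\mu)_+^2>21$. So without linearity, \eqref{eq:old} does not bound this risk for any $\gamma$.
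\end{example}

\subsection{When extrapolation is stable}

Call the training distribution \emph{flat} if $\rho$ is almost surely a function of $S^-$. Call level $a$ \emph{stably determined} if
\[
d_a(\delta):=\sup\{\|Q_a-Q'_a\|:\text{ both models are $\delta$-fits}\}\longrightarrow0\qquad(\delta\downarrow0).
\]
If the data follow \eqref{eq:sem} and level $a$ is stably determined, then $R_a(\ell)$ is the true risk at $a$ for every bounded loss.

\begin{theorem}\label{thm:flat}
Let $\cA=\{0,\dots,m\}$ and assume (A2) and (A3). The following are equivalent:
\begin{enumerate}
\item[(i)] The training distribution is flat.
\item[(ii)] Every integer level $a>m$ is stably determined.
\item[(iii)] Level $m+1$ is stably determined.
\end{enumerate}
\end{theorem}

Flatness is a property of the training distribution alone. When the data follow \eqref{eq:sem}, it depends on the noise and the shift but not on the mechanisms.

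\begin{proposition}\label{prop:ex}
Let the data follow \eqref{eq:sem} with $\cA=\{0,\dots,m\}$ and $\M=v\in\R^D\setminus\{0\}$.
\begin{enumerate}
\item[(a)] Nondegenerate Gaussian noise gives a flat distribution for all $m\ge2$.
\item[(b)] If $v=(1,0,\dots,0)^\intercal$ and the noise components are independent standard Laplace variables, the distribution is not flat for any $m$.
\item[(c)] Let the noise density be proportional to $p_*(u)\exp(e^{-|u|^2}G(u))$, where $p_*$ is a positive $C^1$ density and $G$ is a polynomial of degree at most $2m+1$. For Lebesgue almost every $G$, the distribution is flat if $m\ge D+2$ and is not flat if $m\le D$.
\end{enumerate}
\end{proposition}

In Example~\ref{ex:iv}, a third equally spaced training level would thus certify the distributions predicted by the linear model at all higher levels. In the setting of (b), no number of levels does so.

\subsection{Categorical anchors}

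Consider densities that are constant on finitely many disjoint unit cubes and zero elsewhere, with rational values. Let $\ell$ be the indicator of one cube and let $a\in\ZZ^q$. We call this a \emph{finite instance}. For a scalar anchor, Theorem~\ref{thm:scalar} reduces $R_a(\ell)$, $a>m$, to a finite linear program, because the ratios $r_{k+1}/r_k$ take finitely many values. With three categories the situation is different.

\begin{theorem}\label{thm:undec}
Let $\cA=\{0,e_1,e_2\}$. There is no algorithm that, given a finite instance satisfying (A2) and (A3) and a rational $\eta>0$, returns $R_a(\ell)$ to within $\eta$.
\end{theorem}

Two commuting shifts generate a plane of environments. The conservation law constrains neighboring likelihood ratios in this plane, and these constraints can encode a tiling problem.

\section{Properties of the estimator}

Let $(A_j,Z_j)$, $j\le n$, be i.i.d.\ training data and put $K=|\cA|$. Let $\mathcal{G}$ be a countable class of predictors such that the sets $\{\ell_g>t\}$, $g\in\mathcal{G}$, $t\in\R$, have VC dimension at most $V$, where $V\ge1$. Let $\hat w:\R^D\to\Delta$ come from a classifier of the anchor fitted on separate data. We regard $\hat w$ as fixed, and assume a known bound $\Etrain|\hat w(Z)-w(Z)|_1\le\delta_n$.

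Write $\mathrm{Lip}(L)$ for the Lipschitz constant of $L$ on $[0,1]\times\Delta$ in the $\ell_1$-metric. Define
\begin{equation}\label{eq:hat}
\hat R^\gamma_\eta(g):=\max_{a\in C^\gamma}\ \inf_{L\in\mathcal{L}_a}\Big\{\frac1n\sum_{j=1}^nL(\ell_g(Z_j),\hat w(Z_j))+\eta\,\mathrm{Lip}(L)\Big\}.
\end{equation}
Let $R^\gamma_\eta(g)$ be the same expression with $\Etrain L(\ell_g,w)$ in place of the sample mean. Let $\hat g$ minimize \eqref{eq:hat} over $\mathcal{G}$ to within $\eta$.

\begin{theorem}\label{thm:est}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] There is a constant $c$, depending only on $\pi$, such that for
\[
\eta=\delta_n+c\,(V/n)^{1/(K+1)}+c\sqrt{\log(1/\alpha)/n}
\]
the following holds with probability at least $1-\alpha$:
\[
R^\gamma(g)\le\hat R^\gamma_\eta(g)\le R^\gamma_{2\eta}(g)\qquad\text{for all }g\in\mathcal{G}.
\]
If $\delta_n\to0$ and $\alpha=1/n$, then $R^\gamma(\hat g)$ and $\hat R^\gamma_\eta(\hat g)$ converge in probability to $\inf_{g\in\mathcal{G}}R^\gamma(g)$.
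\item[(b)] Let predictions lie in a compact interval, and let the loss be convex in the prediction. Fix $n$, $\delta>0$ and any learning rule. The supremum of its expected test risk over smooth $\delta$-fits and $a\in C^\gamma$ is at least $\inf_gR^\gamma(g)$, the infimum being over all Borel predictors.
\end{enumerate}
\end{theorem}

The dimension of $X$ enters $\eta$ only through $V$ and $\delta_n$. Restricting \eqref{eq:hat} to a tractable subfamily of anchor losses preserves the inequality $R^\gamma\le\hat R^\gamma_\eta$.

\section{Discussion and outlook}

For invertible structural equations, the conservation of likelihood ratios takes over the role that quadratic risk plays in linear anchor regression. Theorem~\ref{thm:main} shows that it gives the best possible bounds.

\paragraph{Limitations.} Invertibility cannot simply be dropped. A hidden variable could nearly reveal the value of $A$ and, through a nonlinear mechanism, select an arbitrary law of $Z$ at each of finitely many levels. Bounded losses are needed because closeness in total variation does not control unbounded ones. We prove no rate for $R^\gamma_\eta\downarrow R^\gamma$, and we have not studied the estimator numerically.

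\paragraph{Smaller model classes.} The models that approach the worst case are smooth, but they may contain feedback and their derivatives are not uniformly bounded. Acyclicity or quantitative smoothness could lower the risk. Its exact value under such restrictions remains open.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

R.~Berger (1966). The undecidability of the domino problem. \emph{Mem.\ Amer.\ Math.\ Soc.} 66.

S.~Berry and P.~Haile (2018). Identification of nonparametric simultaneous equations models with a residual index structure. \emph{Econometrica} 86.

D.~Blackwell (1953). Equivalent comparisons of experiments. \emph{Ann.\ Math.\ Statist.} 24.

J.~Botvinick-Greenhouse and Y.~Yang (2026). On the unique recovery of transport maps and vector fields from finite measure-valued data. arXiv:2604.07671.

Y.~Brenier and W.~Gangbo (2003). $L^p$ approximation of maps by diffeomorphisms. \emph{Calc.\ Var.} 16.

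P.~B\"uhlmann (2020). Invariance, causality and robustness. \emph{Statist.\ Sci.} 35.

S.~Burr (1984). Some undecidable problems involving the edge-coloring and vertex-coloring of graphs. \emph{Discrete Math.} 50.

R.~Christiansen, N.~Pfister, M.~Jakobsen, N.~Gnecco and J.~Peters (2022). A causal framework for distribution generalization. \emph{IEEE Trans.\ Pattern Anal.\ Mach.\ Intell.} 44.

R.~Curto and L.~Fialkow (1996). Solution of the truncated complex moment problem for flat data. \emph{Mem.\ Amer.\ Math.\ Soc.} 119.

M.~Garey, D.~Johnson and L.~Stockmeyer (1976). Some simplified NP-complete graph problems. \emph{Theoret.\ Comput.\ Sci.} 1.

N.~Gnecco, J.~Peters, S.~Engelke and N.~Pfister (2023). Boosted control functions. arXiv:2310.05805.

O.~Goldreich, S.~Micali and A.~Wigderson (1991). Proofs that yield nothing but their validity. \emph{J.\ ACM} 38.

A.~Holovchak, S.~Saengkyongam, N.~Meinshausen, X.~Shen and N.~Gnecco (2026). Invariant distributional prediction: a generative approach under exogenous shifts. arXiv:2612.22164.

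O.~Jenkinson (2019). Ergodic optimization in dynamical systems. \emph{Ergodic Theory Dynam.\ Systems} 39.

J.~Kostin, N.~Gnecco and F.~Yang (2024). Achievable distributional robustness when the robust risk is only partially identified. \emph{NeurIPS}.

J.~von K\"ugelgen et al.\ (2025). Extrapolation guarantees for perturbation modeling under the additive latent shift assumption. arXiv:2504.18522.

L.~Le Cam (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

M.~Londschien (2026). CVaR anchor regression protects against rare shifts. arXiv:2609.27034.

R.~Matzkin (2008). Identification in nonparametric simultaneous equations models. \emph{Econometrica} 76.

I.~Molchanov, M.~Schmutz and K.~Stucki (2014). Invariance properties of random vectors and stochastic processes based on the zonoid concept. \emph{Bernoulli} 20.

D.~Rothenh\"ausler, N.~Meinshausen, P.~B\"uhlmann and J.~Peters (2021). Anchor regression: heterogeneous data meet causality. \emph{J.\ R.\ Stat.\ Soc.\ B} 83. arXiv:1801.06229.

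S.~Saengkyongam, E.~Rosenfeld, P.~Ravikumar, N.~Pfister and J.~Peters (2024). Identifying representations for intervention extrapolation. \emph{ICLR}.

T.~Sauer, J.~Yorke and M.~Casdagli (1991). Embedology. \emph{J.\ Stat.\ Phys.} 65.

M.~Sola, P.~B\"uhlmann and X.~Shen (2025). Causality-inspired robustness for nonlinear models via representation learning. arXiv:2505.12868.

Z.~Wang and M.~Navascu\'es (2018). Two-dimensional translation-invariant probability distributions: approximations, characterizations and no-go theorems. \emph{Proc.\ R.\ Soc.\ A} 474.

\endgroup

\section{Appendix}

We write $F_\#\lambda$ for the image of a measure, and $\Lambda^N=\{-N,\dots,N\}^q$. Two facts are used repeatedly.

First, a continuous homogeneous function of $r$ is, for every $\eta>0$, within $\eta|r|_1$ of a Lipschitz homogeneous function. This holds uniformly in an additional argument $t\in[0,1]$. Hence the integral of such a function of densities is continuous under $L_1$-convergence of the densities.

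Second, by \eqref{eq:stat}, the expectation of a nonnegative homogeneous function of $r_{k+W}$ is the same for all $k$ with $k+W\subset\Lambda$. Indeed, these $k$ form a box, which is connected by unit steps.

\subsection{Auxiliary results for Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:match}
Let $D\ge2$, and let $\Pi$ be a finite measure on $\R^D\times\R^D$ whose marginals $\lambda,\mu$ have Lebesgue densities. Let $S,T$ be bounded vector-valued Borel functions. There are $C^\infty$ diffeomorphisms $F_n$ of $\R^D$ with $\|(F_n)_\#\lambda-\mu\|\to0$ and
\[
\int h(S(u),T(F_n(u)))\,d\lambda(u)\to\int h(S(u),T(z))\,d\Pi(u,z)
\]
for every continuous $h$.
\end{lemma}

\begin{proof}
Take finite Borel partitions $(E_i)$ and $(H_j)$ of $\R^D$ on whose cells $S$ and $T$, respectively, vary by at most $1/n$. Since $\lambda$ and $\mu$ have no atoms, we can partition $E_i$ into sets $E_{ij}$ and $H_j$ into sets $H_{ij}$ with $\lambda(E_{ij})=\mu(H_{ij})=\Pi(E_i\times H_j)$. It suffices to find a diffeomorphism $F$ with
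\begin{equation}\label{eq:cells}
\sum_{i,j}\big\|F_\#(\lambda|_{E_{ij}})-\mu|_{H_{ij}}\big\|\le1/n .
\end{equation}

Approximate the densities of the mutually singular measures $\lambda|_{E_{ij}}$ in $L_1$ by step functions supported on disjoint cubes. Subdivide and slightly shrink these cubes. For all large $N$, each $\lambda|_{E_{ij}}$ is then approximated, as closely as desired, by a sum of uniform measures of mass $1/N$ on closed axis-parallel cubes. All these cubes are disjoint. Do the same for the $\mu|_{H_{ij}}$. Since the masses agree, discarding a small fraction of the cubes makes their numbers equal for each $(i,j)$. Pair the cubes within each $(i,j)$.

There is a diffeomorphism that maps every cube onto its partner by a dilation and a translation. To construct it, contract the cubes of each family about their centers to one very small side length, using flows of cut-off radial vector fields. Translate the first family far away. Then move its cubes to their contracted partners one at a time, along paths that avoid the other cubes, using cut-off translation fields. Such paths exist because $D\ge2$. Finally, undo the contraction of the second family. The resulting map carries each uniform measure to its partner, which gives \eqref{eq:cells}.
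\end{proof}

The next lemma turns a likelihood field into a structural equation model.

\begin{lemma}\label{lem:real}
Assume (A1) and (A2). Let $W=\cA\cup\{a\}$, and let $(Z,r)$ be a likelihood field on a box $\Lambda\supset W$. Put $I=\{k:k+W\subset\Lambda\}$ and $\theta=|I|/|\Lambda|$. For every $\eta>0$ and every $\M$ that is injective on $\ZZ^q$, there is a smooth model with shift matrix $\M$ such that
\[
\max_{b\in\cA}\|Q_b-P_b\|\le2(1-\theta)+\eta,\qquad\int\ell\,dQ_a\ge\theta\,\E[\ell(Z)r_a]-\eta .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the noise.} Choose a rectangle $U\subset\R^D$ of positive volume whose translates $U-\M k$, $k\in\Lambda$, are disjoint. Represent the law of $r$ as that of a Borel function $r(u)$ of a uniform point $u\in U$. Define
\[
p(u-\M k)=\frac{r_k(u)}{|\Lambda|\,\mathrm{vol}(U)},\qquad u\in U,\ k\in\Lambda,
\]
and $p=0$ elsewhere. This is a probability density because $\E r_k=1$. Let $\varepsilon$ have density $p$.

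\textbf{Step 2: its likelihood ratios.} Put $\bar p(u)=\sum_b\pi_bp(u-\M b)$. Let $\lambda$ be the measure with density $\bar p$, restricted to $\bigcup_{k\in I}(U-\M k)$. On this set define $s_c(u)=p(u-\M c)/\bar p(u)$ for $c\in W$, and put $s=0$ elsewhere. For nonnegative Borel $h$,
\[
\int h(s)\,d\lambda=\frac1{|\Lambda|}\sum_{k\in I}\E\Big[\langle r_{k+\cA}\rangle\,h\Big(\frac{r_{k+W}}{\langle r_{k+\cA}\rangle}\Big)\Big]=\theta\,\E\,h(r_W).
\]
Here $\langle r_{k+\cA}\rangle=\sum_b\pi_br_{k+b}$. The last equality uses \eqref{eq:stat} and $\langle r_\cA\rangle=1$.

Given $u$, draw $z$ from the conditional law of $Z$ given $r_W=s(u)$. This defines a measure $\Pi$ with marginals $\lambda$ and $\theta\Ptrain$. It satisfies
\[
s_\cA(u)=w(z)\quad\Pi\text{-a.e.},\qquad\int\ell(z)s_a(u)\,d\Pi=\theta\,\E[\ell(Z)r_a].
\]

\textbf{Step 3: the mechanisms.} Choose $\tau$ so that replacing $s_a$ by $s_a\wedge\tau$ lowers the last integral by less than $\eta/2$. Apply Lemma~\ref{lem:match} with $S=(s_\cA,s_a\wedge\tau)$ and $T=(w,\ell)$. Set $\mathbf{B}=\mathrm{Id}-F_n^{-1}$.

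For $c\in W$, the difference $Q_c-(F_n)_\#(s_c\lambda)$ is a nonnegative measure of mass $1-\theta$. For $b\in\cA$, since $w_b\le1/\pi_b$,
\[
\|(F_n)_\#(s_b\lambda)-\theta P_b\|\le\int|s_b-w_b\circ F_n|\,d\lambda+\pi_b^{-1}\|(F_n)_\#\lambda-\theta\Ptrain\|\to0 .
\]
Also,
\[
\int\ell\,dQ_a\ge\int(\ell\circ F_n)(s_a\wedge\tau)\,d\lambda\to\int\ell(z)(s_a(u)\wedge\tau)\,d\Pi .
\]
Both claimed inequalities therefore hold strictly for large $n$. Finally, convolve $p$ with a Gaussian density of small variance. Every $Q_c$ changes by the $L_1$-change of $p$, which is arbitrarily small. The resulting model is smooth.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{Step 1: the upper bound.} Let $L\in\mathcal{L}_a$. In a $\delta$-fit, insert $t=\ell(z)$ and $r_k=p_k(z)$ in \eqref{eq:cert} and integrate. The terms $\nabla_i\varphi_i$ integrate to zero by Lemma~\ref{lem:cons}. Hence $\int\ell\,dQ_a\le\int L(\ell,p_\cA)$. The right-hand side is $\Etrain L(\ell,w)+O(\delta)$, uniformly over $\delta$-fits. Thus $R_a(\ell)\le\Etrain L(\ell,w)$.

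\textbf{Step 2: duality on a box.} Fix $\Lambda$. Let $J_\Lambda$ be the infimum of $\Etrain L(\ell,w)$ over anchor losses that use this box. Taking expectations in \eqref{eq:cert} shows $\E[\ell(Z)r_a]\le J_\Lambda$ for every likelihood field on $\Lambda$. We construct a field that attains $J_\Lambda$.

Let $\mathcal{K}=[0,1]\times\{r\in\R_+^\Lambda:\sum_kr_k=1\}$. Let $\mathcal{V}\subset C(\mathcal{K})$ be the space of functions
\[
v=L(t,r_\cA)+\sum_i\nabla_i\varphi_i(r),
\]
with $L$ and the $\varphi_i$ continuous, and homogeneous in $r$. Put $\mathcal{I}(v)=\Etrain L(\ell,w)$. If $v\ge0$, then integrating as in Step~1 along $\delta$-fits with $\delta\to0$ gives $\mathcal{I}(v)\ge0$. These fits exist by (A3). Hence $\mathcal{I}$ is a well-defined positive linear functional. The space $\mathcal{V}$ contains $1=|\Lambda|r_0+\sum_k(r_k-r_0)$, since each $r_k-r_0$ telescopes along a path in $\Lambda$.

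It follows that $\mathcal{I}^+(h)=\inf\{\mathcal{I}(v):v\in\mathcal{V},\,v\ge h\}$ is finite and sublinear on $C(\mathcal{K})$, and agrees with $\mathcal{I}$ on $\mathcal{V}$. Moreover $\mathcal{I}^+(tr_a)=J_\Lambda$, because a continuous $L$ can be approximated from above by Lipschitz ones. By the Hahn--Banach theorem, there is a linear functional bounded above by $\mathcal{I}^+$ and equal to it at $tr_a$. This functional is positive and extends $\mathcal{I}$. By the Riesz representation theorem it is a finite measure $\nu$ on $\mathcal{K}$, with
\[
\int tr_a\,d\nu=J_\Lambda,\qquad\int L(t,r_\cA)\,d\nu=\Etrain L(\ell,w),\qquad\int\nabla_i\varphi\,d\nu=0 .
\]
Each of the last two identities says that two finite measures on a compact space coincide. They therefore extend to nonnegative homogeneous Borel functions.

Translating a pair of neighbors $k,k+e_i\in\Lambda$ to $0,e_i$ and using (A2) gives
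\[
\int r_k\mathbf{1}\{r_{k+e_i}=0\}\,d\nu=\Etrain[w_0\mathbf{1}\{w_{e_i}=0\}]=0 .
\]
The same holds with the two neighbors exchanged. Since $\Lambda$ is connected and $\sum_kr_k=1$, all coordinates of $r$ are positive $\nu$-almost everywhere.

Now draw $(t,\tilde r)$ from the probability measure $\langle \tilde r\rangle\,d\nu(t,\tilde r)$ and put $r=\tilde r/\langle\tilde r\rangle$. Expectations of homogeneous functions of $r$ equal their $\nu$-integrals, so \eqref{eq:stat} holds. Also, $(t,r_\cA)$ has the law of $(\ell(Z),w(Z))$ under $\Ptrain$. Draw $Z$ from $\Ptrain$ conditionally on $(\ell(Z),w(Z))=(t,r_\cA)$. Then $(Z,r)$ is a likelihood field with $\E[\ell(Z)r_a]=J_\Lambda$. This proves the second equality in \eqref{eq:main}.

\textbf{Step 3: the lower bound.} Apply Lemma~\ref{lem:real} to an optimal field on $\Lambda^N$, with $\eta=1/N$. As $N\to\infty$ we have $\theta\to1$. We obtain smooth models with the prescribed $\M$ whose fit errors tend to zero, and whose risks at $a$ have lower limit at least $\inf_\Lambda J_\Lambda$. Together with Step~1, this proves the remaining claims.
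\end{proof}

\subsection{Proof of Proposition~\ref{prop:real}}

\begin{proof}
(a) Choose $\M$ injective on $\ZZ^q$ with $\M a\notin\M\ZZ^q$. Almost every matrix has both properties. Take a likelihood field on $\Lambda^N$, which exists by Theorem~\ref{thm:main}, and follow the proof of Lemma~\ref{lem:real} with $W=\cA$. For small $U$, the law $\lambda'$ of $\varepsilon+\M a$ and the measure $\lambda$ have disjoint supports.

Choose a bounded set $H$ of positive Lebesgue measure with $\Ptrain(H)\le\eta$, on which $\ell\ge\operatorname{ess\,sup}\ell-\eta$. Add to $\Pi$ the product of $\lambda'$ and the uniform law on $H$. Apply Lemma~\ref{lem:match} with $S=(s_\cA,\mathbf{1}_{\operatorname{supp}\lambda'})$ and $T=(w\mathbf{1}_{H^c},\ell)$. The estimate in Step~3 of Lemma~\ref{lem:real}, with $w\mathbf{1}_{H^c}$ in place of $w$, gives a fit error of $2(1-\theta)+O(\eta)+o(1)$. The risk at $a$ is at least $\operatorname{ess\,sup}\ell-\eta-o(1)$. Let $\eta\to0$ and $N\to\infty$.

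(b) Let $\omega(h)=\sup\{\|P_b-P_{b'}\|:|b-b'|_\infty\le h\}$, which tends to zero with $h$. By Lemma~\ref{lem:cons}, every $\delta$-fit satisfies $\|Q_a-Q_{a'}\|\le\omega(|a-a'|_\infty)+2\delta$ when $|a-a'|_\infty\le1$. This proves continuity. Clearly $R_a\le R_a^j$.

For the converse, put $h=2^{-j}$ and let $a\in h\ZZ^q$. Use the construction of Lemma~\ref{lem:real} on the lattice $h\ZZ^q$, without the final smoothing. Take $\M b=(b,0)$ and $U=[0,h)^q\times[0,1]^{D-q}$, and let $r(u)$ depend only on the last coordinate of $u$. For every $\delta>0$ we obtain a $\delta$-fit on the grid with risk at least $R_a^j(\ell)-\delta$.

The noise density is constant on grid cells in its first $q$ coordinates. Therefore, for $|b-b'|_\infty\le h$,
\[
\|Q_b-Q_{b'}\|\le\sum_i\|Q_{he_i}-Q_0\|\le q(\omega(h)+2\delta).
\]
The fit error on all of $\cA$ is thus at most $(q+1)\omega(h)+(2q+1)\delta$. Taking $\delta=1/j$ gives $R_a(\ell)\ge\limsup_jR_a^j(\ell)$.
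\end{proof}

\subsection{Proof of Theorem~\ref{thm:scalar}}

\begin{proof}
We first show that a likelihood field on $\{j,\dots,k\}$ extends to $\{j,\dots,k+1\}$. Write $\mathbb{P}^{(i)}$ for the underlying probability measure reweighted by $r_i$. Condition \eqref{eq:stat} says exactly that the law of $(r_j,\dots,r_{k-1})/r_j$ under $\mathbb{P}^{(j)}$ equals the law of $(r_{j+1},\dots,r_k)/r_{j+1}$ under $\mathbb{P}^{(j+1)}$.

Let $\kappa(\cdot\mid s)$ be the conditional law of $r_k/r_j$ given $(r_j,\dots,r_{k-1})/r_j=s$ under $\mathbb{P}^{(j)}$. Given the field, draw $r_{k+1}/r_{j+1}$ from $\kappa(\cdot\mid(r_{j+1},\dots,r_k)/r_{j+1})$. Then $(r_{j+1},\dots,r_{k+1})/r_{j+1}$ under $\mathbb{P}^{(j+1)}$ has the law of $(r_j,\dots,r_k)/r_j$ under $\mathbb{P}^{(j)}$. This is \eqref{eq:stat} on the longer interval. Extension to the left is symmetric.

Fields also restrict to subintervals containing $\cA$. Hence the maximum in \eqref{eq:main} is the same for all intervals containing $\{0,\dots,a\}$.

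The stated equality of laws holds if and only if $(Z,w(Z))$ is a likelihood field on $\cA$. If it holds, the field extends to every $\Lambda^N$, and Lemma~\ref{lem:real} gives (A3). If (A3) holds, Theorem~\ref{thm:main} gives a field on $\cA$.

Finally, consider a field on $\{0,\dots,m+1\}$. Under $\mathbb{P}^{(m)}$ we have $Z\sim P_m$. Condition \eqref{eq:stat} says that $(S^+(Z),r_{m+1}/r_m)$ under $\mathbb{P}^{(m)}$ has the law of $(S^-,\rho)$ under $P_{m-1}$. Conversely, every such coupling defines a field. The objective is the expectation of $\ell(Z)\,r_{m+1}/r_m$ under $\mathbb{P}^{(m)}$. Given $S^+=s$, the laws of the two factors are fixed and their coupling is free. By the Hardy--Littlewood rearrangement inequality, the expected product is largest when both factors are quantile transforms of one uniform variable. This gives \eqref{eq:quant}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}

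\begin{proof}
(i)$\Rightarrow$(ii). Flatness means that $w_m$ is a homogeneous Borel function of $(w_0,\dots,w_{m-1})$. Lipschitz functions are dense in $L_1$ of any finite measure on a simplex. So for every $\eta>0$ there is a homogeneous $\Psi$, with some finite Lipschitz constant $\kappa$, such that $\Etrain|w_m-\Psi(w_0,\dots,w_{m-1})|\le\eta$. By Lemma~\ref{lem:cons}, every $\delta$-fit satisfies, for every $a$,
\[
\int|p_a-\Psi(p_{a-m},\dots,p_{a-1})|=\int|p_m-\Psi(p_0,\dots,p_{m-1})|\le\eta+(1+m\kappa)\delta .
\]
Comparing two fits gives
\[
d_a(\delta)\le2\eta+2(1+m\kappa)\delta+\kappa\sum_{j=1}^md_{a-j}(\delta).
\]
We have $d_a(\delta)\le2\delta$ for $0\le a\le m$. Induction on $a$, letting first $\delta\to0$ and then $\eta\to0$ at each step, proves (ii).

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). By completeness of the norm, the laws $Q_{m+1}$ of $\delta$-fits converge to a single law $Q$ as $\delta\to0$. Hence $R_{m+1}(\ell)=\int\ell\,dQ$ for every $\ell$. Passing to the limit in Lemma~\ref{lem:cons}, the tuples $(P_1,\dots,P_m,Q)$ and $(P_0,\dots,P_m)$ give equal integrals for all continuous homogeneous functions, and hence for all nonnegative Borel ones. Thus $Q$ has a density $\rho'$ with respect to $P_m$, and $(S^+,\rho')$ under $P_m$ has the law of $(S^-,\rho)$ under $P_{m-1}$.

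Take $\ell=1/(1+\rho')$. In the proof of Theorem~\ref{thm:scalar}, we may couple the two factors independently given $S^+$. Therefore, with expectations under $P_m$,
\[
\E[\ell\rho']=R_{m+1}(\ell)\ge\E\big[\E[\ell\mid S^+]\,\E[\rho'\mid S^+]\big].
\]
Since $\ell$ is a strictly decreasing function of $\rho'$, their conditional covariance is strictly negative unless $\rho'$ is conditionally constant. So $\rho'$ is a function of $S^+$, and $\rho$ is a function of $S^-$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ex}}

\begin{proof}
Let $f$ be the logarithm of the noise density and $u=F^{-1}(z)$. Then $\log(w_k/w_0)=f(u-kv)-f(u)$.

(a) The function $f$ is quadratic, so $\rho$ is a constant multiple of $w_{m-1}/w_{m-2}$.

(b) On the set $\{u_1>m-1\}$, the vector $S^-$ is constant. There $\log\rho=|u_1-m+1|-|u_1-m|$ is not almost surely constant.

(c) Polynomials of degree $2m+1$ can take arbitrary values at $2m$ distinct points, and arbitrary values and gradients at $m+1$ distinct points.

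Let $m\ge D+2$. The vector $S^-$ determines $\psi_G(u)=(f(u-kv)-f(u))_{k=1}^{m-1}$, which is affine in $G$. Fix $u$. Among pairs $(u',G)$ with $u'\notin u+\ZZ v$, the equation $\psi_G(u')=\psi_G(u)$ defines a $C^1$ submanifold of codimension $m-1>D$, by interpolation. Its projection to the space of polynomials is a null set. For each of the countably many $u'\in u+\ZZ v$ other than $u$, the first coordinate of the equation is a nontrivial affine condition on $G$. By Fubini's theorem, for almost every $G$ the map $\psi_G$ is injective outside a null set. Then $Z$, and hence $\rho$, is almost surely a function of $S^-$.

Let $m\le D$. For fixed $u$, the leading $m\times m$ minor of the Jacobian of $(f(u-kv)-f(u))_{k=1}^m$ is a nonzero polynomial in the coefficients of $G$. For almost every $G$, this map is therefore a submersion almost everywhere. So $(\log(w_k/w_0))_{k=1}^m$ has a Lebesgue density, and its last coordinate is not a function of the others.
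\end{proof}

\subsection{Proof of Theorem~\ref{thm:undec}}

We use two published results. It is undecidable whether a given finite set of Wang tiles tiles the plane (Berger, 1966). There is a planar graph with four outlets, in cyclic order on its outer face, such that a coloring of the outlets extends to a proper 3-coloring exactly when opposite outlets agree (Garey et al., 1976). The random permutation of colors below is the device of Goldreich et al.\ (1991).

\begin{proof}
\textbf{Step 1: a periodic graph.} Given a tile set, introduce at each site of $\ZZ^2$ one Boolean variable per tile and one flag. Require neighboring flags to be equal. Where the flag is true, require exactly one tile, matching its neighbors. These periodic constraints can be satisfied with all flags false. They can be satisfied with all flags true if and only if a tiling exists.

Apply the usual reduction from satisfiability to 3-coloring at each site. Use one palette triangle per site, and force neighboring palettes to agree. (Two vertices are forced to agree by joining both to the two ends of a new edge.) Draw the graph periodically, and remove the crossings with the four-outlet graph. We obtain a doubly periodic plane graph that is 3-colorable. Let $s$ be the flag vertex and $s'$ the palette vertex for ``true'' at one site. If a tiling exists, some coloring makes every periodic copy of the pair $s,s'$ agree. Otherwise $s$ and $s'$ differ in every coloring.

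Now overlay a fine lattice, again denoted by $\ZZ^2$. Represent each vertex, together with half of each incident edge, by a finite connected set of lattice sites, its \emph{region}. For a sufficiently fine lattice, the regions can be chosen with the following properties. They are disjoint, and periodic with some period $T\ge2$. Each triangle $k+\cA$ meets at most two regions. Two regions meet a common triangle exactly when their vertices are adjacent. All of this is computable from the tile set. Place the origin in the region of $s$, and choose $a$ in the region of $s'$.

\textbf{Step 2: the training distribution.} Given a coloring, attach to site $k$ its \emph{position} $k\bmod T$ and the color of its region, with color $0$ outside all regions. Encode these pairs by distinct primes, such that primes for different positions differ by a factor of at least $2$. This gives a configuration $(\xi_k)$. Arrange that the primes for the position of $a$ and the colors $1,2,3$ satisfy $\beta_1>\beta_2>\beta_3$.

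Permute the three colors uniformly at random and translate the configuration uniformly over one period. The law of the \emph{pattern} $J=(\xi_0,\xi_{e_1},\xi_{e_2})$ does not depend on the coloring. Indeed, its position is uniform, and the regions it meets receive uniformly distributed distinct colors. This law is therefore computable. Call the patterns in its support \emph{allowed}, and assign disjoint unit cubes to them. Let $P_b$ be uniform on the cube of $j$, with mass $j_b\,\mathbb{P}(J=j)/\E\xi_0$. This defines rational densities that satisfy (A2).

Starting from any coloring, permute its colors at random, translate uniformly over $\{0,\dots,nT-1\}^2$, and take a weak limit along a subsequence. The result is a translation-invariant random configuration $\xi$ whose pattern has the law of $J$. Reweight by $\langle\xi\rangle/\E\xi_0$, set $r=\xi/\langle\xi\rangle$, and draw $Z$ uniformly from the cube of the pattern at the origin. This is a likelihood field on every box. Lemma~\ref{lem:real} gives (A3).

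Fix an allowed pattern $j^*$ of position $0$ in which the origin has color $1$. Let $\ell$ be the indicator of its cube, and put $c=\int\ell\,dP_0/j_0^*>0$. If a tiling exists, the field just constructed can be chosen so that $r_a/r_0=\beta_1/j_0^*$ whenever $\ell(Z)=1$. Theorem~\ref{thm:main} then gives $R_a(\ell)\ge c\beta_1$.

\textbf{Step 3: the case of no tiling.} Consider any likelihood field on $\Lambda^N$. By \eqref{eq:stat}, almost surely each $r_{k+\cA}$ is proportional to a unique allowed pattern $j^k=(j^k_0,j^k_1,j^k_2)$. Let $y(k)$ be the position encoded by $j_0^k$. Multiplying the ratios of $r$ around the three sites $k+e_2$, $k+e_1$, $k+e_1+e_2$ gives
\[
\frac{j^k_1}{j^k_2}\cdot\frac{j^{k+e_1}_2}{j^{k+e_1}_0}\cdot\frac{j^{k+e_2}_0}{j^{k+e_2}_1}=1 .
\]
All entries are prime, and no numerator equals its own denominator. So the numerators match the denominators in one of two cyclic ways.
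\begin{itemize}
\item Type $\tau(k)=1$: $j_1^k=j_0^{k+e_1}$, $j_2^{k+e_1}=j_1^{k+e_2}$ and $j_0^{k+e_2}=j_2^k$. The patterns agree at their shared sites.
\item Type $\tau(k)=0$: $j_1^k=j_1^{k+e_2}$, $j_2^{k+e_1}=j_2^k$ and $j_0^{k+e_2}=j_0^{k+e_1}$. The three positions are equal.
\end{itemize}
In both cases $y(k+e_i)=y(k)+\tau(k)e_i$ modulo $T$. Computing $y(k+e_1+e_2)$ in two ways shows $\tau(k+e_1)=\tau(k+e_2)=\tau(k)$. Hence $\tau$ is constant on $\Lambda^{N-3}$.

If $\tau=0$, then $r$ grows by a factor of at least $2$ per step in one of the directions $\pm e_1$. Since $\E r_k=1$ for all $k$, we get $\E[r_0\mathbf{1}\{\tau=0\}]\le2\cdot2^{-(N-3)}$. The ratio $r_a/r_0$ is bounded independently of $N$. So this event contributes $O(2^{-N})$ to $\E[\ell(Z)r_a]$.

If $\tau=1$ and $\ell(Z)=1$, then $r$ is proportional to the encoding of a proper coloring of the regions inside $\Lambda^{N-3}$, in which $s$ has color $1$. By compactness, for large $N$ no such coloring gives $s'$ color $1$. Hence $r_a/r_0\le\beta_2/j_0^*$.

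Letting $N\to\infty$ in Theorem~\ref{thm:main} gives $R_a(\ell)\le c\beta_2$. Computing $R_a(\ell)$ to within $c(\beta_1-\beta_2)/3$ would thus decide the tiling problem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:est}}

\begin{proof}
(a) Constants $c$ below depend only on $\pi$. Define
\[
E_n=\sup_{g\in\mathcal{G}}\ \sup_{\mathrm{Lip}(L)\le1}\Big|\frac1n\sum_jL(\ell_g(Z_j),\hat w(Z_j))-\Etrain L(\ell_g,w)\Big|,
\]
where $L$ ranges over all functions on $[0,1]\times\Delta$. Subtracting a constant, we may assume $|L|\le c$. We may also assume $V\le n$. Replacing $\hat w$ by $w$ changes $\E E_n$ by at most $\delta_n$.

For $0<h\le1$, partition $\Delta$ into $N_h\le ch^{-(K-1)}$ cells of diameter at most $h$. Let $B_i$ be their preimages under $w$. Rounding $w$ to one point per cell costs at most $2h$. On $B_i$, the rounded function equals $L_i(0)+\int_0^1L_i'(t)\mathbf{1}\{\ell_g>t\}\,dt$ with $|L_i'|\le1$. Writing $\mathbb{P}_n$ for the empirical measure, the remaining deviation is at most
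\[
c\sum_i\sup_{g,t}\big|(\mathbb{P}_n-\Ptrain)(B_i\cap\{\ell_g>t\})\big|.
\]
The expected supremum of a Rademacher sum over $n_i$ points, for a class of VC dimension $V$, is at most $c\sqrt{Vn_i}$. By symmetrization, the $i$th term therefore has expectation at most $c\sqrt{V\Ptrain(B_i)/n}$. The Cauchy--Schwarz inequality gives $\E E_n\le\delta_n+2h+c\sqrt{VN_h/n}$. Take $h=(V/n)^{1/(K+1)}$. The bounded differences inequality then yields $E_n\le\eta$ with probability at least $1-\alpha$.

On this event, the sample mean in \eqref{eq:hat} differs from $\Etrain L(\ell_g,w)$ by at most $\eta\,\mathrm{Lip}(L)$, for all $g$ and $L$. This proves the two inequalities. It follows that
\[
\inf_{g\in\mathcal{G}}R^\gamma(g)\le R^\gamma(\hat g)\le\hat R^\gamma_\eta(\hat g)\le\inf_{g\in\mathcal{G}}R^\gamma_{2\eta}(g)+\eta .
\]
Every anchor loss is Lipschitz and $C^\gamma$ is finite. Hence $R^\gamma_{2\eta}(g)\downarrow R^\gamma(g)$ for each $g$ as $\eta\downarrow0$, which proves the convergence.

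(b) Let $\tilde g$ be the output of the rule. Put $\bar g(x)=\E\tilde g(x)$ and $\bar\ell(z)=\E\ell_{\tilde g}(z)$, where the sample is drawn from the training distribution. By convexity, $\bar\ell\ge\ell_{\bar g}$. Drawing the sample from a $\delta'$-fit instead changes its law by at most $n\delta'$. The expected test risk in that model is therefore at least $\int\ell_{\bar g}\,dQ_a-n\delta'$. Take the supremum over smooth $\delta'$-fits and $a\in C^\gamma$, and let $\delta'\downarrow0$. By Theorem~\ref{thm:main}, the lower bound tends to $R^\gamma(\bar g)\ge\inf_gR^\gamma(g)$.
\end{proof}

\end{document}
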